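# Slow Convergence and Switching Instability in Barycentric Formation Control of Five or More Unicycles or Cars

Claude

*Autonomous unpublished manuscript*

**Abstract—** Barycentric-coordinate-based control brings unicycles and cars to a planar formation by projecting a linear feedback along and across each vehicle's direction of travel. We ask how fast this happens and what the vehicles do while the error decays. We consider kinematic models, symmetric gains, and formations of $n\ge5$ distinct points. For every such formation and gain, the worst-case error decays exactly at the order $t^{-1/2}$, and almost no trajectory converges exponentially. For almost every trajectory that stays away from a singular set of headings, the headings never settle: they asymptotically follow geodesics of a metric determined by the gain. Switching the sensing topology can feed energy into this motion. We prove that a dwell time making the formation stable exists if and only if all the gain matrices are proportional. For a large dwell time $\tau$ the residual error is $O(\tau^{-1/2})$, and an octagon formation attains this order.

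**Index Terms—** Formation control, nonholonomic vehicles, convergence rate, switched systems, dwell time.

## I. Introduction

Teams of wheeled robots often have to assume a shape without communication or a shared compass. Fathian, Safaoui, Summers and Gans [1] give a simple controller for this task. A semidefinite program produces a symmetric gain matrix for single integrators. A unicycle or car drives with the component of the single-integrator command along its wheels and steers with the other component. They prove global convergence for a fixed sensing topology.

Single integrators converge exponentially under these gains, even when the topology switches arbitrarily. For unicycles and cars the proofs in [1] use LaSalle's principle and give no rate. The authors expect that sufficiently slow switching preserves convergence, and they leave the required dwell time for future work.

We study the motion that the LaSalle argument leaves undescribed. The formation error has $2n-4$ dimensions, and driving without steering acts on at most $n$ of them. When $n\ge5$, the remaining error can only be removed by steering. At generic headings this part of the dynamics is, to leading order, a geodesic flow, which conserves energy. This explains the slow convergence, and it is also why no dwell time gives stability.

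### A. Related Work and Contributions

Barycentric, or complex-Laplacian, control is due to Lin et al. [2]. The projection law comes from Zhao et al. [3]. The closest earlier results are the convergence theorems of [1] and [3].

Obstructions to smooth and to exponential stabilization of a nonholonomic vehicle's full pose are classical [4], [5]. Here only a shape is regulated, and the headings are free. Dwell-time theory [6] gives stability under slow switching when every mode is exponentially stable, a hypothesis that we show fails. Other unicycle coordination laws are studied in [7], [8], the latter under switching without dwell time. Our negative results concern the law of [1], [3].

The instability is a form of Fermi acceleration, which has been studied for switched Hamiltonian systems [9] and driven geodesic flows [10], [11]. Our system is dissipative, and our result needs no genericity assumption on the gains. We borrow the description of geodesics on an ellipsoid by their tangent lines [12]. The reduction to slow motion is in the spirit of realizing constraints by friction [13].

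For kinematic unicycles and front-wheel-drive cars, we obtain:

- the exact worst-case convergence rate for $n\ge5$, and the asymptotics of almost every trajectory that stays away from singular headings (Theorems 1 and 2);
- a necessary and sufficient condition for a stabilizing dwell time to exist when $n\ge5$ (Theorem 3);
- a bound on the residual error under slow switching, and a nonconvergent example that attains its order (Theorem 4).

### B. Paper Organization

Section II sets up the model. Section III treats a fixed topology, and Section IV proves the switching instability. Section V covers stationary leaders and the residual error.

## II. Notation and Assumptions

Identify $\mathbb R^2$ with $\mathbb C$. The desired formation $z\in\mathbb C^n$ has distinct entries. Let $\mathcal F=\operatorname{span}_{\mathbb C}\{\mathbf 1,z\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$. The *error* of a configuration $q$ is $e=\Pi q$.

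A *gain* is a Hermitian positive semidefinite matrix $L$ with kernel $\mathcal F$, also viewed as a real symmetric $2n\times2n$ matrix. It is $-A$ in the notation of [1]. We assume nothing about the sensing graph beyond the existence of a gain. The pseudoinverse of $L$ is $L^+$.

Agent $i$ has heading $h_i=(\cos\theta_i,\sin\theta_i)$ and body angle $\beta_i$. With $u=-Lq$, the closed loop of [1] is

$$
\begin{gathered}
\dot q_i=v_ih_i,\qquad \dot\theta_i=\omega_i+\dot\beta_i,\qquad \dot\beta_i=\frac{v_i}{l}\sin(\theta_i-\beta_i),\\
v_i=h_i^\top u_i,\qquad \omega_i=h_i^{\perp\top}u_i .
\end{gathered}\tag{1}
$$

For $0<l<\infty$ this is a front-wheel-drive car without steering limits, and $h_i$ is the direction of its front wheels. For $l=\infty$ it is a unicycle. The variables $(e,\theta,\beta)$ form a closed system, and we call them the *state*.

Let $H$ and $H^\perp$ be the $2n\times n$ block diagonal matrices with blocks $h_i$ and $h_i^\perp$. Put

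$$
\epsilon^2=e^\top Le,\qquad K(\theta)=H^\top LH,\qquad \Phi(\theta)=(I-\Pi)h .
$$

The symbol $\circ$ denotes the entrywise product. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Thus $\epsilon\asymp|e|\asymp|u|$.

Differentiation gives

$$
\dot e=\Pi Hv,\quad \tfrac{d}{dt}\epsilon^2=-2|v|^2,\quad \dot h=u+O(|v|),\quad \dot\Phi=O(|v|). \tag{2}
$$

It also gives $\dot v=\dot\theta\circ\omega-Kv$. Hence, almost everywhere in time,

$$
\tfrac{d}{dt}|v|\le C\epsilon^2-\lambda_{\min}(K)\,|v|, \tag{3}
$$

$$
\tfrac{d}{dt}\textstyle\sum_i v_i\ge \tfrac12|u|^2-C(|v|+|v|^2). \tag{4}
$$

A heading vector $\theta$ is *regular* if $K(\theta)\succ0$, and *singular* otherwise. It is singular exactly when some nonzero $\xi\in\mathcal F$ has $\xi_i\in\mathbb Rh_i$ for all $i$. Equivalently, $\theta$ is a critical point of $\Phi:\mathbb T^n\to\mathcal F$.

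The unit sphere of $\mathcal F$ has dimension three. Each of its points determines all headings up to sign, except on $n$ circles, where one heading is free. The singular set therefore has dimension at most three.

## III. Formation Control under a Fixed Topology

### A. Convergence Rate

**Theorem 1.** *Let $L$ be any gain.*

*(i) Every trajectory of (1) satisfies $|e(t)|\le C(1+|e(0)|)\,t^{-1/2}$.*

*(ii) Let $n\ge5$. For almost every $(e_0,\theta_0,\beta_0)$ there is $c>0$ such that, for all small $\delta>0$, the trajectory from $(\delta e_0,\theta_0,\beta_0)$ satisfies $|e(t)|\ge c\delta$ for $0\le t\le c\delta^{-2}$.*

*In particular, for $n\ge5$, $\sup_{|e(0)|\le1}|e(t)|\asymp t^{-1/2}$ as $t\to\infty$.*

The proof uses two lemmas.

**Lemma 1.** *There are $T_0$ and $C$ such that every trajectory satisfies $|e(T)|^2\le\frac14|e(0)|^2+C/T$ for all $T\ge T_0$.*

*Proof.* By (2), $\epsilon$ is nonincreasing and $\int_0^T|v|^2\le C|e(0)|^2$. Hence $\int_0^T|v|\le C\sqrt T|e(0)|$. Integrating (4) gives, for $T\ge1$,

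$$
T|e(T)|^2\le C|e(0)|^2+C\sqrt T\,|e(0)|.
$$

Divide by $T$ and apply Young's inequality to the last term. ∎

**Lemma 2.** *Let $\Theta$ be a compact set of headings on which $K\succeq\mu I$, with $\mu>0$. Suppose that $\epsilon(0)>0$ is sufficiently small and $|v(0)|^2\le\frac\mu4\epsilon(0)^2$. Put $\chi=|v|/\epsilon^2$. As long as $\theta$ remains in $\Theta$,*

$$
\chi(t)\le\chi(0)\exp(-\mu t/2)+C,\qquad \epsilon(t)^{-2}\le\epsilon(0)^{-2}+C\big(\chi(0)^2+t\big).
$$

*Proof.* Let $\rho=|v|/\epsilon$. By (2) and (3),

$$
\dot\epsilon=-\rho^2\epsilon,\qquad \dot\rho\le-(\mu-\rho^2)\rho+C\epsilon .
$$

The inequality $\rho^2\le\mu/4$ therefore persists when $\epsilon(0)$ is small. Consequently $\dot\chi\le-(\mu-2\rho^2)\chi+C\le-\frac\mu2\chi+C$, which gives the first bound. The second follows from $\frac d{dt}\epsilon^{-2}=2\chi^2$. ∎

*Proof of Theorem 1.* (i) Put $Y(t)=t|e(t)|^2$. On $[0,2T_0]$ we have $Y\le C|e(0)|^2$. For $t\ge T_0$, Lemma 1 gives $Y(2t)\le Y(t)/2+2C$. Hence $Y\le C(1+|e(0)|^2)$.

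(ii) The singular set is null, and the critical values of $\Phi$ form a compact null set by Sard's theorem. So for almost every $\theta_0$ there is a closed ball $\mathcal B$ of regular values centered at $\Phi(\theta_0)$. Take $\Theta=\Phi^{-1}(\mathcal B)$ in Lemma 2.

The error equation is

$$
\dot e=-G(\theta)e,\qquad G(\theta)=\Pi HH^\top L. \tag{5}
$$

On $\mathcal F^\perp$, the operator $G$ is self-adjoint and positive semidefinite for the inner product defined by $L$. Its kernel is $\{e:v=0\}$ and has dimension at least $n-4\ge1$.

For almost every $e_0$, the solution of $\dot e=-G(\theta_0)e$ therefore tends to a nonzero vector with $v=0$. At some time $t_0$ it satisfies $|v|^2<\frac\mu4\epsilon^2$. As $\delta\to0$, the true $e/\delta$ converges to this solution on $[0,t_0]$. Thus Lemma 2 applies from time $t_0$, with $\epsilon\asymp\delta$ and $\chi=O(1/\delta)$.

While $\theta\in\Theta$, it gives $\int_0^t|v|=O(\delta+\delta^2t)$. By (2), $\Phi$ remains in $\mathcal B$ for $t\le c\delta^{-2}$. On that interval Lemma 2 gives $\epsilon^{-2}=O(\delta^{-2})$. ∎

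**Remark 1.** For $n=4$ and regular $\theta$, the operator $G(\theta)$ is invertible. Small errors near such a heading then decay exponentially. Slow motion at regular headings first appears with five agents.

### B. Motion of the Headings

In the variables $h$, a level set of $\Phi$ lies in a translate of $\mathcal F^\perp$. Its regular part is a manifold of dimension $n-4$. We give it the Riemannian metric $\langle w,w\rangle=w^\top L^+w$.

**Theorem 2.** *Let $n\ge5$. For almost every initial state the following hold.*

*(i) $\int_0^\infty t\,|e(t)|\,dt=\infty$. In particular, convergence is not exponential.*

*(ii) If $\theta(t)$ has no singular limit point, then as $t\to\infty$,*

$$
|e(t)|\asymp t^{-1/2},\qquad \int_0^t|\dot\theta|\asymp t^{1/2},\qquad \int_0^t|\dot q|\asymp\log t .
$$

*Moreover, in this case every sequence $t_j\to\infty$ has a subsequence along which the curves $s\mapsto h(t_j+s/\epsilon(t_j))$, $s\ge0$, converge locally uniformly to a unit-speed geodesic of a level set of $\Phi$. Hence the headings do not converge.*

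*Proof.* (i) Lift $\psi=(\theta,\beta)$ to $\mathbb R^{2n}$. Then $\dot\psi=J(\psi)e$, where $J$ is bounded and Lipschitz. In this part we measure errors in the norm defined by $L$.

For small $\delta>0$, let $S$ be the closed set of initial states with $\int_0^\infty(1+t)|e|\,dt\le\delta$. Every trajectory that violates (i) lies in $S$ at some integer time. The flow maps are diffeomorphisms, so it suffices to show that $S$ is null.

Take trajectories $(e,\psi)$ and $(\tilde e,\tilde\psi)$ starting in $S$. Put $y=\tilde e-e$, $\phi=\tilde\psi-\psi$ and $Y=\sup_t|y|$. The heading $\theta(t)$ has a limit $\theta_\infty$, and (5) gives

$$
\dot y=-G(\theta_\infty)y+f,\qquad |f|\le C|y|\int_t^\infty|e|+C|\phi||\tilde e| .
$$

Also $|\dot\phi|\le C(|y|+|\phi||\tilde e|)$, so Gronwall's inequality gives $|\phi(t)|\le C(|\phi(0)|+tY)$. Hence

$$
\int_0^\infty|f|\le C\delta\,(Y+|\phi(0)|),\qquad Y\le|y(0)|+\int_0^\infty|f| .
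$$

Let $P\ne0$ be the $L$-orthogonal projection onto $\ker G(\theta_\infty)$. Since $y\to0$, for small $\delta$ we obtain

$$
|Py(0)|\le\int_0^\infty|f|\le\tfrac12\big(|y(0)|+|\phi(0)|\big).
$$

Thus each point of $S$ is the vertex of an open cone that misses $S$. The set $S$ has no Lebesgue density point, so it is null.

(ii) Eventually $\theta$ lies in a compact regular set $\Theta$. If $|v|^2>\frac\mu4\epsilon^2$ for all large $t$, then $\epsilon$ decays exponentially, contrary to (i). So Lemma 2 applies from some time on. With Theorem 1(i), it gives $\epsilon\asymp t^{-1/2}$ and $|v|=O(1/t)$. Therefore $|\dot\theta|\asymp t^{-1/2}$ and $\int_0^t|v|=O(\log t)$. Integrating (4) gives the matching lower bound on $\int_0^t|v|$.

Put $\epsilon_j=\epsilon(t_j)$, $\bar e=e/\epsilon_j$ and $\bar v=v/\epsilon_j^2$. Both $\bar e$ and $\bar v$ are bounded for $t\ge t_j$. In the time $s$, (2) reads

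$$
h'=-L\bar e+O(\epsilon_j),\qquad \bar e'=\Pi H\bar v,\qquad \bar e^\top L\bar e=1+O(\epsilon_js).
$$

Pass to a subsequence along which $h$ and $\bar e$ converge locally uniformly and $\bar v$ converges weak-\*. In the limit $h'=-L\bar e\in\mathcal F^\perp$. So $h$ stays in a level set of $\Phi$ and has unit speed.

A tangent vector $w$ of that level set satisfies $\Pi w=w$ and $H^\top w=0$. Hence $w^\top L^+h''=-w^\top H\bar v=0$, which is the geodesic equation. ∎

## IV. Formation Control under a Switching Topology

Let $L_1,\dots,L_m$ be gains for the same formation, and replace $L$ in (1) by $L_{\sigma(t)}$. The signal $\sigma$ has *dwell time* $\tau$ if its intervals of constancy have length at least $\tau$. The formation is *stable with dwell time $\tau$* if $\sup_t|e(t)|\to0$ as $|e(0)|\to0$, uniformly over initial angles and over such signals.

**Theorem 3.** *Let $n\ge5$. The formation is stable with some dwell time if and only if the gains are all proportional.*

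*If they are not, there is $c>0$ with the following property. For every $\tau\ge1$ and $\delta>0$, some initial state with $|e(0)|<\delta$ and some signal with dwell time $\tau$ give $\sup_t|e(t)|\ge c\,\tau^{-3/2}$.*

For example, the formation is unstable with every dwell time if one link has a nonzero gain in one topology and is absent from another.

Suppose from now on that $L_1$ and $L_2$ are not proportional. We find a singular heading near which (1) reduces to a scale-invariant model, construct growing solutions of the model, and transfer them to (1). A *word* is a finite list of modes in $\{1,2\}$, each with a positive duration.

### A. Choice of Headings

Call $\theta$ *aligned* if $\ker(\Pi H)$ is a line spanned by a vector with nonnegative entries. In that case $T_\theta=\mathcal F^\perp\cap\ker H^\top$ has real dimension $n-3$. Put $S_\sigma(u)=u^*L_\sigma^+u$.

**Lemma 3.** *For some aligned $\theta$, the forms $S_1$ and $S_2$ are not proportional on $T_\theta$.*

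*Proof.* Suppose that $S_2/S_1$ is constant on $T_\theta\setminus\{0\}$ for each aligned $\theta$. We show that $S_2$ is a multiple of $S_1$ on $\mathcal F^\perp$, which is a contradiction. In complex notation,

$$
T_\theta=\{u\in\mathcal F^\perp:\ \bar h_iu_i\in\mathrm i\mathbb R\text{ for all }i\}.
$$

Lines count as circles below.

*Case 1: the $z_i$ do not lie on one circle.* Fix $j$ and let $\xi=z-z_j\mathbf 1$. Take $h_i=\xi_i/|\xi_i|$ for $i\ne j$, with $h_j$ arbitrary.

These headings are aligned. Indeed, if $\alpha\mathbf 1+\alpha'\xi$ is in the range of $H$, then $\alpha/\xi_i+\alpha'$ is real for all $i\neq j$. If $\alpha\ne0$, a Möbius map would send every $z_i$ to $\mathbb R\cup\{\infty\}$. So $\alpha=0$ and $\alpha'$ is real.

As $h_j$ varies, the spaces $T_\theta$ cover

$$
U_j=\{u\in\mathcal F^\perp:\ \bar\xi_iu_i\in\mathrm i\mathbb R\text{ for }i\ne j\},
$$

which has real dimension $n-2\ge3$. They all contain the nonzero subspace $\{u\in U_j:u_j=0\}$. Hence $S_2/S_1$ is constant on $U_j\setminus\{0\}$.

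Each triple of indices supports a nonzero vector $\ell_{jab}\in\mathcal F^\perp$, unique up to a complex factor. Since $\xi^*\ell_{jab}=0$, a nonzero multiple of it lies in $U_j$. So triples that share an index give the same ratio, and all triples give one ratio $c_0$. Put $D=S_2-c_0S_1$.

The vectors of $\mathcal F^\perp$ supported on a quadruple $Q$ are given by

$$
\bar u_i=\frac{f(z_i)}{\prod_{k\in Q\setminus\{i\}}(z_i-z_k)},\qquad \deg f\le1 .
$$

For $f(t)=t-s$, the value of $D$ has the form $\alpha|s|^2+\operatorname{Re}(\alpha's)+\alpha''$. It vanishes at the four points $s=z_i$, which give the vectors supported on triples. If these points are not concyclic, $D$ therefore vanishes on all vectors supported on $Q$.

If they are concyclic, say $Q=\{1,2,3,4\}$, choose a point $z_5$ off their circle. The vectors supported on these five indices have the basis $\ell_{152},\ell_{153},\ell_{154}$. Any two of these are supported on a nonconcyclic quadruple, so $D$ again vanishes.

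Finally, the vectors $\ell_{12a}$ form a basis of $\mathcal F^\perp$, and any two are supported on a quadruple. Thus $D=0$.

*Case 2: the $z_i$ lie on one circle.* A Möbius parametrization of the circle gives distinct real $t_i$ and nonzero $\alpha_i$ with $\mathcal F=\{(\alpha_if(t_i))_i:\deg f\le1\}$. Identify $\mathcal F^\perp$ with the polynomials $f$ of degree at most $n-3$ through

$$
u_i=\frac{f(t_i)}{\bar\alpha_i\prod_{k\ne i}(t_i-t_k)} .
$$

For nonreal $s$, take $h_i$ in the direction of $\alpha_i(t_i-s)$. This heading is aligned, because a Möbius map with a nonreal pole cannot be real at three real points. Its space $T_\theta$ contains $\mathrm i(t-s)g$ for every real polynomial $g$ of degree at most $n-4$. Hence

$$
S_2((t-s)g)=\gamma(s)\,S_1((t-s)g),
$$

with $\gamma(s)$ independent of $g$. By continuity this also holds for real $s$. Taking $g=t-s'$ shows that $\gamma$ has a constant value $c_0$ on $\mathbb R$.

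The form $D=S_2-c_0S_1$ thus vanishes on real polynomials with a real root. These contain an open set, so $D$ vanishes on all real polynomials. Consequently $D(f_1+\mathrm if_2)=B(f_1,f_2)$ for a real skew form $B$, and

$$
\operatorname{Im}(s)\,B(g,tg)=(\gamma(s)-c_0)\,S_1((t-s)g). \tag{6}
$$

Suppose that $B(g,tg)\not\equiv0$. Then (6) shows that $S_1((t-s)g)/S_1(t-s)$ does not depend on nonreal $s$, and by continuity it does not depend on real $s$ either. By symmetry, for real $s,s'$,

$$
S_1((t-s)(t-s'))=\text{const}\cdot S_1(t-s)\,S_1(t-s').
$$

The positive quadratic $s\mapsto S_1(t-s)$ has a nonreal root $s_0$. So $S_1(f)=\text{const}\cdot|f(s_0)|^2$ for real quadratics $f$ with real roots, and hence for all real quadratics. The choice $f=(t-s_0)(t-\bar s_0)$ contradicts the positivity of $S_1$.

Therefore $B(g,tg)\equiv0$. Polarization gives $B(t^{a+1},t^b)=B(t^a,t^{b+1})$ for $0\le a,b\le n-4$. Thus $B(t^a,t^b)$ depends only on $a+b$. The form $B$ is then both symmetric and skew, so $D=0$. ∎

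### B. Lines Rolling on Two Ellipsoids

In this subsection and the next, $M_1$ and $M_2$ are any nonproportional real positive definite $k\times k$ matrices.

Write an oriented line as $y+\mathbb Rx$, with $|x|=1$ and $y\perp x$. Let $p_\sigma$ minimize $p^\top M_\sigma p$ on the line, and put

$$
\nu_\sigma=M_\sigma p_\sigma,\qquad m_\sigma=x^\top M_\sigma x,\qquad E_\sigma=\tfrac12p_\sigma^\top M_\sigma p_\sigma .
$$

Then $\nu_\sigma\perp x$. Define the *rolling flow* of mode $\sigma$ by

$$
\dot x=\nu_\sigma,\qquad \dot y=-(p_\sigma\cdot\nu_\sigma)x-(p_\sigma\cdot x)\nu_\sigma . \tag{7}
$$

Along it, $\dot p_\sigma$ is parallel to $x$, and differentiating $x\cdot\nu_\sigma=0$ gives $\dot p_\sigma=-|\nu_\sigma|^2x/m_\sigma$. So $E_\sigma$ is conserved, and the line moves as the tangent line to a geodesic of an ellipsoid.

**Lemma 4.** *There is a subspace $W$ of dimension at least two, invariant under $M_1$ and $M_2$, with the following property. Every line in $W$ that misses the origin can be carried arbitrarily far from the origin by words in the flows (7).*

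*Proof.* Decompose $\mathbb R^k$ orthogonally into minimal common invariant subspaces. If one has dimension at least two, let $W$ be that one. Otherwise, let $W$ be spanned by two common eigenvectors with different eigenvalue ratios. In both cases:

(∗) $W$ has no $M_1$-invariant subspace of dimension at least two on which $M_2$ is a multiple of $M_1$.

Write $p_2=p_1+ax$. Differentiation gives

$$
\dot E_2=a\,\nu_1\cdot\nu_2\ \text{ along flow 1},\qquad \dot E_1=-a\,\nu_1\cdot\nu_2\ \text{ along flow 2}. \tag{8}
$$

At a line with $a=0$, differentiating $x\cdot\nu_2=0$ and $x\cdot\nu_1=0$, respectively, gives

$$
\dot a=\frac{|\nu_1|^2}{m_1}-\frac{\nu_1\cdot\nu_2}{m_2}\ \text{ along flow 1},\qquad
\dot a=\frac{\nu_1\cdot\nu_2}{m_1}-\frac{|\nu_2|^2}{m_2}\ \text{ along flow 2}. \tag{9}
$$

Suppose that the lines reachable from some line of $W$ missing the origin have compact closure $\mathcal C$. This set is forward invariant under both flows. Let $\mathcal C'$ be the subset on which $E_1$ takes its maximum, which is positive.

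Flow 1 maps $\mathcal C'$ into itself, and flow 2 cannot increase $E_1$ from a point of $\mathcal C'$. By (8), $E_2$ is nondecreasing along flow 1 in $\mathcal C'$. So $E_2$ is constant on the limit set $\mathcal Z\subset\mathcal C'$ of any such orbit. The set $\mathcal Z$ is compact and invariant under flow 1 in both time directions.

On $\mathcal Z$, maximize the function

$$
\tfrac12p_1^\top M_2p_1=E_2+\tfrac12a^2m_2 .
$$

Its derivative along flow 1 is $am_2|\nu_1|^2/m_1$, so $a=0$ at a maximizer. Hence $a=0$ throughout $\mathcal Z$. By (9), $\nu_1\cdot\nu_2=m_2|\nu_1|^2/m_1$ on $\mathcal Z$.

Now start flow 2 at a point of $\mathcal Z$. By (8) and (9), at that point

$$
\dot E_1=0,\qquad \ddot E_1=\frac{|\nu_1|^2|\nu_2|^2-(\nu_1\cdot\nu_2)^2}{m_1}.
$$

Since $E_1$ is maximal, $\nu_2$ must be parallel to $\nu_1$. Thus $M_2p_1=(E_2/E_1)M_1p_1$ on $\mathcal Z$, with a constant ratio.

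Along a flow-1 orbit in $\mathcal Z$, the span of the vectors $p_1(t)$ contains $x(t)$, and hence also $\dot x=M_1p_1$. This span is $M_1$-invariant and has dimension at least two, which contradicts (∗). ∎

### C. Growth in a Scale-Invariant Model

Consider the switched system on $\mathbb R^k\times\mathbb R^k$ given by

$$
\dot x=M_\sigma\pi,\qquad \dot\pi=-\lambda x,\qquad \lambda=x^\top M_\sigma\pi . \tag{10}
$$

It is invariant under $(x,\pi,t)\mapsto(rx,r^3\pi,r^{-2}t)$. For a word $w$, let $F_w$ be its flow followed by the rescaling $(x,\pi)\mapsto(x/2,\pi/8)$.

**Lemma 5.** *There are a nonempty compact set $\mathcal K\subset\{\pi\ne0\}$ and a finite set $\mathcal W$ of words ending in mode 1 such that every $\zeta\in\mathcal K$ has $F_w(\zeta)\in\mathcal K$ for some $w\in\mathcal W$.*

*Proof.* In each mode,

$$
\begin{gathered}
\tfrac d{dt}\,\pi^\top M_\sigma\pi=-2\lambda^2,\qquad \tfrac d{dt}|x|^2=2\lambda,\qquad \dot\lambda=|M_\sigma\pi|^2-\lambda\,x^\top M_\sigma x,\\
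\tfrac d{dt}\big(\tfrac14|x|^4+x\cdot\pi\big)=\pi^\top M_\sigma\pi .
\end{gathered}\tag{11}
$$

In particular, solutions exist for all positive times. We work in the invariant space $W\times W$, with $W$ from Lemma 4. Let $d$ be the distance from the origin to the line $\pi+\mathbb Rx$, and put $\|\pi\|^2=\pi^\top M_1\pi$.

*Claim.* There is $A$ such that the following holds for every $A'$. If $\frac12\le|x|\le3$, $\|\pi\|\le A'd$, and $d>0$ is small enough in terms of $A'$, then some word ending in mode 1 leads to a state with $d^+\ge32d$ and $\|\pi^+\|\le Ad$. Along this word $\pi=O(d)$, and $|x|$ changes by $O(\sqrt d)$. We call such a word a *boost*.

To prove the claim, use Lemma 4 and compactness to choose finitely many words such that, under (7), every line at distance 1 is carried beyond distance 33 by one of them. By appending a short interval, we may assume that they end in mode 1. Take the word for the initial line scaled by $1/d$, multiply its durations by $|x(0)|/d$, and apply it to (10).

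By (11), $\pi=O(d)$ and $\int\lambda^2=O(d^2)$. Hence $\int|\lambda|=O(\sqrt d)$, which bounds the change in $|x|$. Put $\hat x=x/|x|$ and $y=\pi-(\pi\cdot\hat x)\hat x$. Then $\pi=p_\sigma+O(|\lambda|)$. Since $\dot\pi$ is parallel to $\hat x$,

$$
\dot{\hat x}=\nu_\sigma/|x|+O(|\lambda|),\qquad \dot y=-(\pi\cdot\dot{\hat x})\hat x-(\pi\cdot\hat x)\dot{\hat x}.
$$

In the time $td/|x(0)|$, the pair $(\hat x,y/d)$ thus solves (7) up to an error whose integral is $O(\sqrt d)$. Gronwall's inequality gives $d^+\ge32d$.

The last interval has length of order $1/d$, so the equation for $\dot\lambda$ gives $\lambda=O(d^2)$ at its end. Thus $\pi^+=p_1+O(d^2)$. This yields a constant $A$ that depends only on the chosen words, and proves the claim.

Enlarge $A$ if necessary so that

$$
\mathcal K=\{(x,\pi)\in W\times W:\ 1\le|x|\le2,\ \ d\ge\kappa/16,\ \ \|\pi\|\le A\kappa\}
$$

is nonempty. Take $A'=16A$ and $\kappa>0$ small. Starting in $\mathcal K$, apply a boost whenever $d\le\kappa$ and no boost is in progress. Run mode 1 at all other times. Stop at the first moment outside a boost at which $|x|\ge3$.

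Outside boosts we have $\|\pi\|\le A\kappa$, because mode 1 does not increase $\|\pi\|$. So $\pi=O(\kappa)$ throughout, and the last identity in (11) keeps $|x|\ge\frac12$. The claim therefore applies at every boost.

The same identity bounds the total time spent outside boosts, since $|\pi|\ge\kappa$ during that time. Between two boosts, $d$ must fall from at least $2\kappa$ to $\kappa$, which takes a time bounded below. Hence the procedure stops after a finite word $w$.

At the end, $3\le|x|<4$, $d\ge\kappa$ and $\|\pi\|\le A\kappa$. So $F_w$ sends the initial point into the interior of $\mathcal K$ relative to $W\times W$. The same word works for nearby points, and compactness gives a finite set $\mathcal W$. ∎

### D. Instability of the Formation

Let $\theta^0$ be the heading given by Lemma 3, with matrices $H_0$ and $H_0^\perp$. Let $b\ge0$ be the unit vector spanning $\ker(\Pi H_0)$. A nonzero vector of $\mathcal F$ vanishes at no more than one agent, so $b$ has at most one zero entry. Also, no nonzero vector of $\mathcal F^\perp$ is supported on one agent.

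With $k=n-3$, we can therefore choose an $n\times k$ matrix $U$ such that $U^\top\operatorname{diag}(b)U=I$ and the columns of $Z=H_0^\perp U$ span $T_{\theta^0}$. By Lemma 3, the matrices

$$
M_\sigma=(Z^\top L_\sigma^+Z)^{-1}
$$

are not proportional. Put $\phi=\theta-\theta^0$ and

$$
x=U^\top\operatorname{diag}(b)\phi,\qquad \pi=-Z^\top e,\qquad \phi'=\phi-Ux,\qquad e'=e+L_1^+ZM_1\pi .
$$

The state is described by its *coordinates at scale $r$*,

$$
\zeta=(x/r,\ \pi/r^3),\qquad \eta=\big(\phi'/r,\ (\beta-\theta^0)/r,\ e'/r^3\big).
$$

**Lemma 6.** *Fix a word $w$ ending in mode 1. Start (1) at a state with coordinates $(\zeta,\eta)$ at scale $r$, and apply $w$ with its durations multiplied by $r^{-2}$. The final state has coordinates at scale $2r$ that satisfy*

$$
\zeta^+=F_w(\zeta)+O(r),\qquad |\eta^+|\le\tfrac12|\eta|+O(r)
$$

*as $r\to0$, uniformly for bounded $(\zeta,\eta)$.*

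*Proof.* The number of switches is fixed. By (1), (2) and the Cauchy–Schwarz inequality, along the word

$$
e,\,u=O(r^3),\qquad \phi=O(r),\qquad \int|v|^2=O(r^6),\qquad \int|v|=O(r^2).
$$

We have $H_0^\top u=v+O(r^4)$, so $u$ is within $O(|v|+r^4)$ of $T_{\theta^0}$. Since $\pi=Z^\top L_\sigma^+u$, it follows that

$$
u=ZM_\sigma\pi+O(|v|+r^4). \tag{12}
$$

Both $\omega$ and $\dot\phi$ then equal $UM_\sigma\pi+O(|v|+r^4)$. Hence

$$
x(t)-x(0)=\int_0^tM_\sigma\pi+O(r^2), \tag{13}
$$

and $\phi'$ and $\beta$ change by $O(r^2)$.

Write $v=(b^\top v)b+v'$. Then

$$
\dot\pi=-U^\top(\sin\phi\circ v)=-(b^\top v)\,x-U^\top(\phi\circ v')+O(r^3|v|).
$$

Since $H_0b\in\mathcal F$ is orthogonal to $u$, we have $\sum_ib_i(v_i\cos\phi_i-\omega_i\sin\phi_i)=0$. Therefore

$$
b^\top v=x^\top M_\sigma\pi+O(r|v|+r^5).
$$

Moreover, $\dot e=\Pi H_0v'+O(r|v|)$, so $v'=(\Pi H_0)^+\dot e+O(r|v|)$. Integration by parts gives $\int_0^t\phi\circ v'=O(r^4)$. Combining these estimates,

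$$
\pi(t)-\pi(0)=-\int_0^t(x^\top M_\sigma\pi)\,x+O(r^4). \tag{14}
$$

After rescaling, (13) and (14) are the integral form of (10) with error $O(r)$. Gronwall's inequality gives the estimate for $\zeta^+$.

The last interval has length of order $r^{-2}$, so it contains a time at which $|v|=O(r^4)$. By (3), $\frac d{dt}|v|\le Cr^6$, so $|v|=O(r^4)$ at the end as well. There (12) gives $e'=O(r^4)$, which proves the estimate for $\eta^+$. ∎

We use the following standard form of Oseledets' theorem [14, Ch. 3]. Consider a continuous invertible matrix cocycle over a homeomorphism of a compact metric space, with an ergodic invariant probability measure. Let $\gamma$ not be a Lyapunov exponent, and let $\alpha>0$. Along almost every orbit, the transition matrices $D_{i,j}$ from time $j$ to time $i$ admit projections $P_j$ with $D_{i,j}P_j=P_iD_{i,j}$, such that

$$
\mathcal G_{i,j}=\begin{cases}D_{i,j}P_j,&i\ge j,\\-D_{i,j}(I-P_j),&i<j,\end{cases}
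\qquad\text{satisfies}\qquad
\|\mathcal G_{i,j}\|\le C\exp\big(\gamma(i-j)+\alpha|j|\big). \tag{15}
$$

*Proof of Theorem 3.* If the gains are proportional, then $e^\top L_1e$ is nonincreasing in every mode. This gives stability under any switching.

Otherwise, take $L_1,L_2$ nonproportional as above. Consider the sequences $(\zeta_j,w_j)_{j\in\mathbb Z}$ in $\mathcal K\times\mathcal W$ with $\zeta_{j+1}=F_{w_j}(\zeta_j)$. They form a compact shift-invariant space. It is nonempty, because Lemma 5 gives forward sequences and we may take limits of their shifts. It therefore carries an ergodic invariant measure.

Apply (15) to the cocycle $D_j=DF_{w_j}(\zeta_j)$. Choose $\gamma\in(\frac12\log2,\log2)$ that is not an exponent, and $0<\alpha<\log2-\gamma$. Fix one sequence for which (15) holds.

Let $r$ be small and $N\ge1$. Consider the compact convex set of tuples $(\Delta_j,\eta_j)_{-N\le j\le0}$ with

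$$
|\Delta_j|\le r^{2/3}\exp(\gamma j),\qquad |\eta_j|\le1 .
$$

For $-N\le j<0$, run the word $w_j$ as in Lemma 6, at scale $2^jr$, from $(\zeta_j+\Delta_j,\eta_j)$. Write the result as $(\zeta_{j+1}+D_j\Delta_j+f_j,\ \eta_j^+)$. Since $2\gamma>\log 2$, Lemma 6 and Taylor's theorem give

$$
|f_j|\le C(|\Delta_j|^2+2^jr)\le C2^jr,\qquad |\eta_j^+|\le1 .
$$

Define a new tuple by

$$
\tilde\Delta_i=\sum_{j=-N}^{-1}\mathcal G_{i,j+1}f_j,\qquad \tilde\eta_{-N}=0,\qquad \tilde\eta_{j+1}=\eta_j^+ .
$$

By (15), $|\tilde\Delta_i|\le Cr\exp(\gamma i)$, with $C$ independent of $N$. For $r\le r_0$, where $r_0$ is independent of $N$, we have thus defined a continuous map of the convex set into itself. By Brouwer's theorem it has a fixed point.

The definition of $\mathcal G$ gives $\tilde\Delta_{j+1}=D_j\tilde\Delta_j+f_j$. At the fixed point, the $N$ pieces therefore join into one trajectory of (1). Its initial error is $O(8^{-N}r^3)$. Its final error is at least $cr^3$, because $\pi\ne0$ on the compact set $\mathcal K$. Every mode is held for a time at least $cr^{-2}$.

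Take $r$ to be a small constant times $\tau^{-1/2}$, and then take $N$ large enough that $|e(0)|<\delta$. ∎

**Remark 2.** Along these trajectories the inputs are $O(r^3)$ and the steering angles $\theta_i-\beta_i$ are $O(r)$. Input saturation and steering limits therefore do not remove the instability.

## V. Extensions and Variations

### A. Stationary Leaders

Suppose that two agents are held fixed and at least one other agent follows (1). The leaders determine a unique target in $\mathcal F$. Let $e$ be the displacement of the followers from that target. Then (1) holds with $L$ replaced by a principal submatrix, which is positive definite.

The proofs in Section III apply with $\mathcal F=\{0\}$. Every heading is now regular, and $\ker G$ has dimension equal to the number of followers. Hence the hypothesis in Theorem 2(ii) holds automatically.

**Corollary 1.** *With two stationary leaders, at least one follower and a fixed gain, almost every trajectory has error $\asymp t^{-1/2}$, total turning $\asymp t^{1/2}$, and total distance traveled $\asymp\log t$. Its headings do not converge.*

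### B. Residual Error under Slow Switching

Theorem 3 concerns stability. The next result shows that convergence itself can fail, and it bounds the size of the failure.

**Theorem 4.** *(i) For any finite family of gains there are $T_0$ and $C$ such that every signal with dwell time $\tau\ge T_0$ gives $\limsup_{t\to\infty}|e(t)|\le C\tau^{-1/2}$.*

*(ii) Consider the regular octagon, switching between the ring and the complete graph, with the gains given by the semidefinite program of [1]. There is $c>0$ such that, for every $\tau\ge1$, some initial state and some signal with dwell time $\tau$ give $\limsup_{t\to\infty}|e(t)|\ge c\,\tau^{-1/2}$.*

*Proof.* (i) At consecutive switching times, Lemma 1 gives $|e(t_{j+1})|^2\le\frac14|e(t_j)|^2+C/\tau$. Between them, $|e(t)|\le C|e(t_j)|$. If the switching stops, Theorem 1(i) applies.

(ii) Let $z_j=\exp(\mathrm i\pi j/4)$ for $j\in\mathbb Z_8$. The program maximizes the least nonzero eigenvalue at fixed trace. On the complete graph it therefore gives $L_2=\bar\lambda\Pi$ for some $\bar\lambda>0$. On the ring, the kernel determines each row up to a factor, and symmetry ties these factors together. Up to a positive factor,

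$$
(L_1q)_j=2\cos\tfrac\pi8\;q_j-\exp(-\mathrm i\pi/8)\,q_{j+1}-\exp(\mathrm i\pi/8)\,q_{j-1}.
$$

Its eigenvalue on $(z_j^k)_j$ is $\lambda_k=2\cos\frac\pi8-2\cos\frac{(2k-1)\pi}8$. In particular, $\lambda_6/\lambda_2=1+\sqrt2$.

Define planar isometries by $Q_j(s)=\mathrm i^js$ for even $j$ and $Q_j(s)=\mathrm i^j\bar s$ for odd $j$. Then $Q_j(1)=z_j^2$ and $Q_j(\mathrm i)=\mathrm iz_j^6$. Consider the states in which the error, heading and body direction of agent $j$ are the images under $Q_j$ of those of agent 0.

The vehicle equations commute with isometries, so these states form an invariant set. On it, agent 0 obeys (1) with $\mathcal F=\{0\}$ and with gains $\operatorname{diag}(\lambda_2,\lambda_6)$ and $\bar\lambda I$. We apply Lemma 2 to this single vehicle, and we may assume that $\tau$ is large.

Start in mode 2 with $v=0$ and $0<\epsilon^2\le c/\tau$, where $c$ is small. When $\chi$ is bounded and $\epsilon$ is small, the heading rotates at a speed $\asymp\epsilon$. It keeps crossing both axes, since Lemma 2 gives $\int\epsilon=\infty$. Wait for time $\tau$, and then until the heading is horizontal. From such an instant, define a *cycle* as follows.

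1. Switch to mode 1. Wait for time $\tau$, and then until the heading is vertical.
2. Switch to mode 2. Wait for time $\tau$, and then until the heading is horizontal.

At each switch, both gains are diagonal in the frame $(h,h^\perp)$. A switch therefore multiplies $\chi$ by a bounded factor, and by Lemma 2 the following wait brings $\chi$ back below a fixed constant.

The component of the error along $h$ is $O(\epsilon^2)$ at each switch. So the two switches multiply $\epsilon^2$ by $\lambda_6/\bar\lambda$ and $\bar\lambda/\lambda_2$, up to factors $1+O(\epsilon^2)$.

If a cycle starts with $\epsilon^2\le c/\tau$, each wait lasts at most $\tau+O(1/\epsilon)$. By Lemma 2, it reduces $\epsilon^2$ by a relative amount $O(\epsilon^2\tau+\epsilon)=O(\sqrt c)$. Since $1+\sqrt2>2$, the cycle at least doubles $\epsilon^2$ when $c$ is small.

At the initial horizontal instant, and at the end of each cycle, start a cycle if $\epsilon^2\le c/\tau$. Otherwise remain in mode 2 until the next horizontal heading and test again. Then $\epsilon^2=O(c/\tau)$ throughout, so the estimates remain valid, and $\epsilon^2>c/\tau$ at arbitrarily late times. ∎

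## VI. Concluding Remarks and Future Work

For five or more kinematic vehicles, the projection law converges at the worst-case rate $t^{-1/2}$. No choice of symmetric gain or sensing graph changes this exponent. The same slow motion makes the formation unstable under switching between any two nonproportional gains, however long the dwell time. A long dwell time does keep the residual error small.

Several questions remain open. Without leaders, we have not determined the exact rate of trajectories whose headings approach the singular set. We prove instability for every nonproportional pair of gains, but nonconvergence only in the example of Theorem 4. We have also not treated switching with four agents, or the actuator dynamics considered in [1].
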